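\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IRT}{\textup{\textsf{IRT}}}
\newcommand{\FRT}{\textup{\textsf{FRT}}}
\newcommand{\HO}{\mathrm{HO}}

\title{A Short Duality Proof of Uniformly Bounded Loss\\ for Re-solving in Network Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantity-based network revenue management, in which a seller with fixed resources must answer each customer request as it arrives. Bumpensanti and Wang showed that their policy, Infrequent Re-solving with Thresholding, earns within a constant of the hindsight optimum for every horizon and every capacity vector. We give a short, self-contained proof of their theorem. The original proof, like the later compensated coupling analysis, rests on a sensitivity theorem for optimal solutions of linear programs. We replace that theorem by a comparison of two dual solutions, so that only LP duality and a Poisson tail bound are needed. The same proof gives bounded loss when the policy re-solves in every period, a case that their paper left open.
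\end{abstract}

\section{Introduction}

In the \emph{network revenue management} (NRM) problem \citep{GvR97,TvR98}, a seller holds limited amounts of several resources over a finite horizon. Each customer offers a fixed price for a bundle of resources, and the seller must accept or decline at once. For an airline, the resources are seats on flight legs and the bundles are itineraries. The dynamic program is too large to solve on a realistic network, so one looks for simple policies whose loss can be bounded. This paper gives a simpler proof of the theorem of \citet{BW20} that a particular re-solving policy has uniformly bounded loss.

\subsection{Re-solving heuristics and their analysis}

Replacing demand by its mean gives the deterministic linear program (DLP). Static policies built from it lose $O(\sqrt T)$ over a horizon of length $T$ \citep{GvR97}. \citet{RW08} reduce the loss to $o(\sqrt T)$ by solving the DLP a second time. \citet{JK12} obtain $O(1)$ by repeated re-solving, provided that the DLP is nondegenerate.

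\citet{BW20} remove that proviso with the policy \textsf{Infrequent Re-solving with Thresholding} (\IRT). They show that, with high probability, the decisions made between two re-solving times can be completed to a hindsight optimal solution. To locate such a solution they invoke a sensitivity result of \citet[Theorem~4.2]{RW08}. They then estimate two families of events case by case, run an induction over two sequences of auxiliary policies, and treat the last epoch with the $O(\sqrt T)$ bound for static allocation.

The simplest earlier proof of bounded loss known to us is that of \citet{VB21}, for a different policy that re-solves at each arrival. Their \emph{compensated coupling} writes the regret as a sum of one-step decreases of the hindsight value. To show that most steps cost nothing, they use the theorem of \citet{MS87} that the optimal solution set of an LP is Lipschitz in the right-hand side. That theorem is also used in the later analyses of \citet{BF25} and \citet{LZ26}. In all of these arguments, degeneracy is dealt with inside an imported sensitivity theorem.

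\subsection{Main contributions}

We prove the theorem of \citet{BW20} in full (Theorem~\ref{thm:main}). The policy, schedule, thresholds and benchmark are theirs, and the constant is independent of the horizon and the capacities. The proof is simpler in two ways.

First, it needs no sensitivity theorem, and it does not reprove one. We never look for a hindsight solution near the DLP solution. Instead, we compare an optimal dual vertex at the start of an epoch with one at its end. A single inequality then shows that every decision taken in the epoch has zero slack at the second vertex, and hence costs nothing (Lemma~\ref{lem:dual}).

Second, the probabilistic part uses one event and one tail bound per epoch. There are no auxiliary policies, and the last epochs need no analysis, because we can afford to lose all revenue from the final $100$ units of time.

The proof uses very little about the schedule. As a by-product, it gives bounded loss for \textsf{Frequent Re-solving with Thresholding} (Proposition~\ref{prop:frt}).

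\subsection{Other related work}

Several ingredients below are borrowed. The plan of showing that an epoch is lossless with high probability is that of \citet{BW20}, building on \citet{RW08}. We telescope the hindsight value as in \citet{VB21}. Dual prices have been used to bound regret since \citet{TvR98}, and they are central for continuously distributed rewards \citep{JMZ22,Bray25,CW25}.

The closest use of duality that we know is by \citet{LWZ26}. For a model with multinomial logit choice, they write the fluid value as a minimum over dual vertices and work with the slack of each assortment at each vertex. They bound the regret of a per-period policy by way of a Gaussian-smoothed benchmark. We use the same vertices and slacks and claim no novelty for that device. Our contribution is the short argument that applies it to a whole epoch and to the hindsight benchmark. Other policies with bounded loss and few re-solves are given by \citet{LWZ24} and \citet{BF25}.

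\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Inequalities between vectors hold coordinatewise, $x\cdot y$ is the inner product, and $\|x\|_\infty=\max_j|x_j|$.

\section{Problem Formulation and Approximations}

There are $m$ resources with capacities $C\in\R_+^m$, and $n$ customer classes. The classes arrive on $[0,T]$ as independent Poisson processes with rates $\lambda_j>0$, of which $\lambda_{\min}$ and $\lambda_{\max}$ are the smallest and largest. The vector $\Lambda(t,t')$ counts the arrivals of each class in $(t,t']$. Accepting a class $j$ customer earns $r_j\ge0$ and uses the resources $A_j$, the $j$th column of $A\in\R_+^{m\times n}$. A policy must be non-anticipating and must respect the capacities. We denote its remaining capacity at time $t$ by $C(t)$ and its revenue up to time $t$ by $R(t)$. The value of a policy $\pi$ is $v^\pi=\E[R(T)]$, and $v^*=\sup_\pi v^\pi$.

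\subsection{Deterministic LP and hindsight optimum}

For a capacity vector $c\ge0$ and a demand vector $d\ge0$, let
\begin{equation}\label{eq:lp}
V(c,d)=\max\{\,r\cdot y \mid Ay\le c,\ 0\le y\le d\,\}.
\end{equation}
Note that $0\le V(c,d)\le r\cdot d$. The DLP is $V(C,\lambda T)$, and the \emph{hindsight optimum} is $v^{\HO}=\E[V(C,\Lambda(0,T))]$. The acceptances of any policy are feasible for the hindsight LP, so $v^*\le v^{\HO}$.

\begin{definition}
The \emph{regret} of a policy $\pi$ is $v^{\HO}-v^\pi$. It is an upper bound on the \emph{revenue loss} $v^*-v^\pi$.
\end{definition}

\subsection{The dual LP}\label{sec:dual}

The dual of \eqref{eq:lp} minimizes $\alpha\cdot c+\beta\cdot d$ over the polyhedron
\[
\{(\alpha,\beta)\in\R_+^m\times\R_+^n \mid A^\top\alpha+\beta\ge r\},
\]
which contains no line and does not depend on $(c,d)$. Let $Q$ be its finite set of vertices. For $q=(\alpha_q,\beta_q)\in Q$, put $g_q(c,d)=\alpha_q\cdot c+\beta_q\cdot d$. Since \eqref{eq:lp} is feasible and bounded, the dual has the same value and attains it at a vertex \citep[Chapters 2 and 4]{BT97}. That is,
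\begin{equation}\label{eq:duality}
V(c,d)=\min_{q\in Q}g_q(c,d)\qquad\text{for all } c,d\ge0.
\end{equation}

An \emph{allocation} is a vector $z=(z^1,z^0)\in\R_+^{2n}$, where $z^1$ counts accepted customers by class and $z^0$ counts rejected ones. We index its coordinates by $i\in[2n]$ and call them \emph{decisions}. The \emph{slacks} of the decisions at a vertex $q$ are the entries of
\[
\ell_q=(A^\top\alpha_q+\beta_q-r,\ \beta_q)\in\R_+^{2n}.
\]
Expanding the definitions gives, for all $c$, $d$ and $z$,
\begin{equation}\label{eq:identity}
g_q(c,d)=r\cdot z^1+\ell_q\cdot z+g_q(c-Az^1,\ d-z^1-z^0).
\end{equation}
Because $Q$ is finite, we can fix $0<\delta\le\Delta$ such that every nonzero slack at every vertex lies in $[\delta,\Delta]$. We set $L=n\Delta/\delta$, which depends only on $A$ and $r$.

\section{Uniformly Bounded Loss of Infrequent Re-solving}\label{sec:irt}

\subsection{Definition of the \IRT\ algorithm}

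We recall Algorithm~3 of \citet{BW20}. Let $K=\lceil\log\log T/\log(6/5)\rceil$, with $K=0$ if $T\le e$. For $0\le u\le K$, let $\tau_u=T^{(5/6)^u}$ and $t_u=T-\tau_u$, and let $t_{K+1}=T$. The choice of $K$ ensures $\tau_K\le e$. Epoch $u$ runs from $t_u$ to $t_{u+1}$. Almost surely, no customer arrives at an endpoint.

\begin{algo}[\IRT]\label{alg:irt}
In each epoch $u=0,\dots,K$, with $\tau=\tau_u$, do the following.
\begin{enumerate}
\item Find an optimal solution $x$ of the LP $V(C(t_u)/\tau,\lambda)$.
\item If $u=K$, set $p_j=x_j/\lambda_j$ for all $j$. If $u<K$, use the first applicable case of
\begin{equation}\label{eq:threshold}
p_j=\begin{cases}
0 & \text{if } x_j<\lambda_j\tau^{-1/4},\\
1 & \text{if } x_j>\lambda_j(1-\tau^{-1/4}),\\
x_j/\lambda_j & \text{otherwise.}
\end{cases}
\end{equation}
\item Independently \emph{mark} each class $j$ arrival of the epoch with probability $p_j$. Accept a customer if and only if the customer is marked and the remaining capacity suffices.
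\end{enumerate}
\end{algo}

Ties in step 1 may be broken by any non-anticipating rule.

\subsection{Analysis of the \IRT\ policy}

\begin{theorem}[Bumpensanti and Wang]\label{thm:main}
There is a constant $B$, depending only on $\lambda$, $r$ and $A$, such that $v^{\HO}-v^{\IRT}\le B$ for every horizon $T$ and every capacity vector $C$.
\end{theorem}

No nondegeneracy is assumed. The theorem also bounds both $v^*-v^{\IRT}$ and $v^{\HO}-v^*$ by $B$.

The proof is in Appendix~\ref{app:thm}, and we describe its idea here. Let
\[
H(t)=R(t)+V\bigl(C(t),\Lambda(t,T)\bigr)
\]
be the revenue from following the policy until $t$ and the hindsight LP afterwards. The regret is $\E[H(0)-H(T)]$. The following estimate for one epoch, proved in Appendix~\ref{app:prop}, plays the role of Proposition~1(1) in \citet{BW20}.

\begin{proposition}\label{prop:epoch}
Let $100\le\tau\le T$ and $\tau^{5/6}\le\sigma<\tau$. Suppose that a policy re-solves at time $t=T-\tau$ and follows step 3 of Algorithm~\ref{alg:irt}, with the probabilities \eqref{eq:threshold}, until $t'=T-\sigma$. Then
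\[
\E[H(t)-H(t')]\le M\tau e^{-\kappa\tau^{1/6}},
\]
where $M=\sqrt{6n}\,\sum_jr_j(\lambda_j+1)$ and $\kappa=\lambda_{\min}^2/\bigl(8\lambda_{\max}(L+1)^2\bigr)$.
\end{proposition}

The LP solved at time $t$ sets a quota for each decision over the remaining horizon. Because of the thresholds, every decision that the policy uses still has an unspent quota of order at least $\tau^{7/12}$ at time $t'$, with high probability. Now take a dual vertex that is optimal in hindsight at time $t'$. Identity \eqref{eq:identity} shows that, at this vertex,
\[
\sum_{i}(\text{slack of } i)\times(\text{unspent quota of } i)\ \le\ n\Delta\times(\text{error of the demand forecast}).
\]
The error is of order $\tau^{1/2}$, and a nonzero slack is at least $\delta$. So all the decisions used have zero slack, which means that $H(t')=H(t)$. Theorem~\ref{thm:main} follows by summing over the epochs.

\section{Analysis of Frequent Re-solving with Thresholding}\label{sec:frt}

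For integer $T$, the policy \FRT\ \citep[Algorithm~4]{BW20} re-solves at every time $t=0,1,\dots,T-1$ and applies \eqref{eq:threshold} with $\tau=T-t$. Bumpensanti and Wang observed bounded regret in simulations. They noted that their induction does not cover this policy, and suggested that the method of \citet{VB21} might. Our proof covers it without change (Appendix~\ref{app:frt}).

\begin{proposition}\label{prop:frt}
With the constant $B$ in \eqref{eq:B}, we have $v^{\HO}-v^{\FRT}\le B$ for every integer horizon $T$ and every capacity vector $C$.
\end{proposition}

\section{Conclusion and Discussion}

The bounded loss of \IRT\ comes from two facts: the thresholds leave a reserve of every decision in use, and the dual LP has finitely many vertices. Degeneracy causes no difficulty, since the argument allows the optimal vertex to change during an epoch and never asks that it be unique.

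The proof also explains the exponents. Rounding shifts a count by $O(\tau^{3/4})$, which must be small compared with the time $\tau^{5/6}$ that remains after the epoch. The smallest reserve has order $\tau^{5/6}\tau^{-1/4}$, which must be large compared with the noise $\tau^{1/2}$. We have not tried to make $B$ small. Appendix~\ref{app:add} shows that it can be taken linear in the revenues.

\appendix

\section{Additional Results}\label{app:add}

The constant $L=n\Delta/\delta$ is large when revenues are nearly tied. The next result shows that the regret does not suffer from this. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:const}
The bounds in Theorem~\ref{thm:main} and Proposition~\ref{prop:frt} hold with $B=B_0\sum_jr_j$, where $B_0$ depends only on $A$ and $\lambda$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
A feasible point of \eqref{eq:lp} is optimal exactly when $r$ lies in the cone generated by the outward normals of its tight constraints. There are finitely many such cones, and they depend only on $A$. Group the vectors $r\ge0$ according to the cones that contain them. This gives finitely many groups, and vectors in one group have the same optimal solutions for every $(c,d)$.

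For a given $L$, Lemma~\ref{lem:dual} involves $r$ only through these optimal solutions. Indeed, \eqref{eq:noloss} says that adding $z^1$ to an optimal solution of the LP on its right gives an optimal solution of the LP on its left. So a value of $L$ that works for one member of a group works for all members, as does any larger value. Taking the maximum over one representative of each group gives an $L$ that depends only on $A$. Then $\kappa$ does not depend on $r$, and \eqref{eq:B} is linear in $r$.
\end{proof}

\section{Proofs for Sections \ref{sec:irt} and \ref{sec:frt}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Let $U$ be the first index with $\tau_U<100$. Since $\tau_K\le e$, we have $U\le K$. Each epoch $u<U$ therefore uses the thresholds \eqref{eq:threshold}, and it satisfies
\begin{equation}\label{eq:schedule}
\tau_u\ge100,\qquad \tau_u^{5/6}\le\tau_{u+1}\le\tau_u-1.
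\end{equation}
We have $\E[H(0)]=v^{\HO}$ and $H(t_U)\le R(T)+r\cdot\Lambda(t_U,T)$. Hence
\[
v^{\HO}-v^{\IRT}\le 100\,r\cdot\lambda+\sum_{u<U}\E[H(t_u)-H(t_{u+1})].
\]
Apply Proposition~\ref{prop:epoch} to each term. By \eqref{eq:schedule}, the integers $\lfloor\tau_u\rfloor$ with $u<U$ are distinct and at least $100$. The regret is therefore at most
\begin{equation}\label{eq:B}
B=100\,r\cdot\lambda+M\sum_{k=100}^\infty(k+1)e^{-\kappa k^{1/6}},
\end{equation}
which is finite and depends only on $\lambda$, $r$ and $A$. \qed

\subsection{Proof of Proposition~\ref{prop:epoch}}\label{app:prop}

Condition on the history up to time $t$, including the chosen solution $x$. Put $c=C(t)$, $d=\lambda\tau$ and $D=\Lambda(t,T)$. Then $y=\tau x$ is optimal for $V(c,d)$, and we let $w=(y,d-y)$ be the vector of quotas. Let $Z=(Z^1,Z^0)$ count the marked and the unmarked arrivals in $(t,t']$. By thinning, each $Z_i$ is Poisson, with mean $\mu_i$ given by
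\[
\mu^1_j=\lambda_jp_j(\tau-\sigma),\qquad \mu^0_j=\lambda_j(1-p_j)(\tau-\sigma).
\]

We first check that
\begin{equation}\label{eq:reserve}
w_i-\mu_i\ge\lambda_{\min}\tau^{7/12}\qquad\text{whenever }\mu_i>0.
\end{equation}
Let $j$ be the class of decision $i$. In the third case of \eqref{eq:threshold}, $w_i-\mu_i$ equals $\sigma x_j$ or $\sigma(\lambda_j-x_j)$, and both are at least $\sigma\lambda_j\tau^{-1/4}\ge\lambda_j\tau^{7/12}$. In the first two cases, $\mu_i>0$ only for the decision that is taken with probability one. For that decision, $\mu_i=\lambda_j(\tau-\sigma)$ and $w_i>\lambda_j\tau(1-\tau^{-1/4})$, so
\[
w_i-\mu_i>\lambda_j(\tau^{5/6}-\tau^{3/4})=\lambda_j\tau^{7/12}(\tau^{1/4}-\tau^{1/6}).
\]
The last factor is increasing for $\tau\ge1$ and exceeds $1$ at $\tau=100$. This proves \eqref{eq:reserve}.

Let $a=\lambda_{\min}\tau^{7/12}/(L+1)$, and define the event
\[
G=\bigl\{\|Z-\mu\|_\infty<a,\ \|D-d\|_\infty<a\bigr\}.
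\]
Almost surely, $Z_i>0$ implies $\mu_i>0$. So on $G$, inequality \eqref{eq:reserve} gives
\[
w_i-Z_i>(L+1)a-a\ge L\|D-d\|_\infty\qquad\text{whenever }Z_i>0.
\]
Also $D-Z^1-Z^0=\Lambda(t',T)\ge0$, so Lemma~\ref{lem:dual} applies with $z=Z$. Its first conclusion is $AZ^1\le c$. As $A\ge0$, every marked customer then finds enough capacity, so $R(t')-R(t)=r\cdot Z^1$ and $C(t')=c-AZ^1$. Its second conclusion now reads $H(t)=H(t')$.

On every sample path, $H(t)-H(t')\le V(c,D)\le r\cdot D$. The Cauchy--Schwarz inequality therefore gives
\[
\E[H(t)-H(t')]\le\sum_jr_j\,\E[D_j\mathbf 1_{G^c}]\le\sum_jr_j\sqrt{\E[D_j^2]\,\Prob(G^c)}.
\]
Here $\E[D_j^2]=\lambda_j^2\tau^2+\lambda_j\tau\le(\lambda_j+1)^2\tau^2$. The event $G$ concerns $3n$ Poisson variables with means at most $\nu=\lambda_{\max}\tau$, and $a\le\nu$. By Lemma~\ref{lem:tail} and the union bound,
\[
\Prob(G^c)\le6n\,e^{-a^2/(4\nu)}=6n\,e^{-2\kappa\tau^{1/6}}.
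\]
This gives the stated bound conditionally on any history, and hence unconditionally. \qed

\subsection{Proof of Proposition~\ref{prop:frt}}\label{app:frt}

For \FRT, take $t_u=u$ and $\tau_u=T-u$, and again let $U$ be the first index with $\tau_U<100$. Each epoch $u<U$ uses \eqref{eq:threshold} and satisfies \eqref{eq:schedule}. These are the only properties of the policy used in Appendix~\ref{app:thm}. \qed

\section{Lemmas}

\begin{lemma}\label{lem:dual}
Let $c,d\ge0$, let $y$ be optimal for $V(c,d)$, and put $w=(y,d-y)$. Suppose that an allocation $z$ and a demand vector $D\ge z^1+z^0$ satisfy
\begin{equation}\label{eq:hyp}
w_i-z_i>L\|D-d\|_\infty\qquad\text{whenever }z_i>0.
\end{equation}
Then $Az^1\le c$, and
\begin{equation}\label{eq:noloss}
V(c,D)=r\cdot z^1+V(c-Az^1,\ D-z^1-z^0).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Since $w\ge0$, condition \eqref{eq:hyp} gives $z\le w$, and so $Az^1\le Ay\le c$. Put
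\[
c'=c-Az^1,\qquad d'=d-z^1-z^0,\qquad D'=D-z^1-z^0.
\]
By \eqref{eq:duality}, there are vertices $f,h\in Q$ with $g_f(c,d)=r\cdot y$ and $g_h(c',D')=V(c',D')$. Apply \eqref{eq:identity} to $h$ at $(c',d')$ with the allocation $w-z$, and to $f$ at $(c,d)$ with the allocation $z$:
\begin{align*}
g_h(c',d')&=r\cdot(y-z^1)+\ell_h\cdot(w-z)+\alpha_h\cdot(c-Ay),\\
g_f(c',d')&=r\cdot(y-z^1)-\ell_f\cdot z.
\end{align*}
Subtract, and drop the nonnegative terms $\alpha_h\cdot(c-Ay)$ and $\ell_f\cdot z$. This gives
\begin{align*}
\ell_h\cdot(w-z)&\le g_h(c',d')-g_f(c',d')\\
&=g_h(c',D')-g_f(c',D')+(\beta_h-\beta_f)\cdot(d-D)\ \le\ n\Delta\|D-d\|_\infty.
\end{align*}
The last step holds because $h$ is optimal at $(c',D')$, and because the entries of $\beta_h$ and $\beta_f$ are slacks and so lie in $[0,\Delta]$.

Every term of $\ell_h\cdot(w-z)$ is nonnegative. If some decision $i$ had $z_i>0$ and positive slack at $h$, then by \eqref{eq:hyp} its term alone would exceed $\delta L\|D-d\|_\infty=n\Delta\|D-d\|_\infty$. Hence $\ell_h\cdot z=0$, and \eqref{eq:duality} and \eqref{eq:identity} yield
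\[
V(c,D)\le g_h(c,D)=r\cdot z^1+g_h(c',D')=r\cdot z^1+V(c',D').
\]
The reverse inequality holds because adding $z^1$ to a feasible solution of $V(c',D')$ gives a feasible solution of $V(c,D)$.
\end{proof}

\begin{lemma}[Chernoff bound]\label{lem:tail}
If $X$ is Poisson with mean $\mu\le\nu$, and $0<a\le2\nu$, then $\Prob(|X-\mu|\ge a)\le2e^{-a^2/(4\nu)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $|s|\le1$ we have $\E[e^{s(X-\mu)}]=e^{\mu(e^s-1-s)}\le e^{\nu s^2}$. Apply Markov's inequality with $s=\pm a/(2\nu)$.
\end{proof}

\end{document}
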